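\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[round, authoryear]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
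\newcommand{\Lin}{\mathrm{Lin}}

\begin{document}

\title{Group-Conditional Coverage and Regret Trade Off\\ at a Rate Set by Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}
\begin{abstract}
Online conformal prediction with group-conditional coverage asks for prediction sets that cover at a target frequency on every group in a given family. Known general methods incur cumulative coverage error of order $\sqrt T$ over $T$ rounds, unless they pay exponentially in the number of groups. It has been open what the optimal error is for large families of binary groups, and how much predictive accuracy must be given up to reach it.

We answer both questions, up to logarithmic factors, in terms of the Littlestone dimension $d$ of the family. With a budget $R\in[\sqrt T,T]$ on pinball regret, the worst-case optimal coverage error is $\sqrt T\,(\sqrt T/R)^{1/\kappa}$, where $\kappa=2^{2^d}-1$. The upper bound is attained by a deterministic algorithm with one bit of feedback per round. The lower bound holds for randomized algorithms and i.i.d.\ scores. Our algorithm builds on the recent equivalence between gradient equilibrium and Blackwell approachability. The exact exponent comes from a sharp combinatorial bound: the dual of a class of Littlestone dimension $d$ has Shelah rank at most $2^d-1$ once the branching is large enough. As a special case, the worst-case online discrepancy of such classes is $\widetilde\Theta(T^{1/2-1/(2\kappa)})$.
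\end{abstract}

\section{Introduction}\label{sec:intro}

In online conformal prediction, a Learner sees a covariate $x_t$ and chooses a threshold $\theta_t\in[0,1]$. The resulting prediction set covers the label when its score $\xi_t\in(0,1]$ is at most $\theta_t$ \citep{gibbs2021}. Given a target level $q\in(0,1)$ and a family of groups $\Hc\subseteq\{0,1\}^\X$, \emph{group-conditional coverage} requires that
\[
\Err_T=\sup_{h\in\Hc}\left|\sum_{t=1}^T h(x_t)\big(\one\{\xi_t\le\theta_t\}-q\big)\right|
\]
be small on every data sequence \citep{gupta2022,bastani2022,ramalingam2025}. This requirement alone can be met by alternating between empty and full sets. One therefore also asks for small regret $\Reg_T$ in the pinball loss, which measures how informative the thresholds are.

Three known facts frame the problem of finding the best possible guarantee.
\begin{itemize}
\item \textbf{One group admits a fast rate}. Online gradient descent (OGD) with a constant step size has marginal coverage error $O(1)$ \citep{gibbs2021}. A separate copy on each atom of a family of $k$ groups gives error $O(2^k)$, which is vacuous once $k$ exceeds $\log_2 T$.
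\item \textbf{General methods stop at $\sqrt T$}. The multigroup version of OGD has error $O(\sqrt T)$ \citep{ramalingam2025,angelopoulos2025}. \citet{ramalingam2025} show that this is tight for their algorithm when group memberships are real-valued, and conjecture that it does much better on binary groups.
\item \textbf{Coverage and regret are different goals}. Coverage is an instance of \emph{gradient equilibrium} (GEQ), the requirement that observed gradients average to zero. GEQ neither implies nor follows from vanishing regret \citep{angelopoulos2025}.
\end{itemize}
These facts leave open the minimax question. Can any algorithm beat $\sqrt T$ on rich families of binary groups, uniformly in the number of groups? If so, by how much, and at what cost in regret?

\paragraph{Contributions.}
We settle this question, up to logarithmic factors, for every value of the Littlestone dimension $d=\Ldim(\Hc)$. This is the natural parameter, since coverage error is linear in $T$ when $d=\infty$ (Remark~\ref{rmk:infinite}). The optimal worst-case pairs of error and regret lie on the curve
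\begin{equation}\label{eq:frontier}
\left(\frac{\Err_T}{\sqrt T}\right)^{\kappa_d}\cdot\frac{\Reg_T}{\sqrt T}=\widetilde\Theta(1),
\qquad \kappa_d=2^{2^d}-1,\qquad \sqrt T\le \Reg_T\le T .
\end{equation}
Thus any polynomial slack in regret buys a polynomial improvement in coverage, for every Littlestone class. Section~\ref{sec:prelims} sets up the model, and the results follow in this order.
\begin{itemize}
\item \textbf{An algorithm for bounded rank}. In Section~\ref{sec:alg}, we control multigroup GEQ error and regret together through one approachability problem. The rate depends on a combinatorial rank of the covariate space (Theorem~\ref{thm:core}).
\item \textbf{A sharp bound on the rank}. In Section~\ref{sec:rank}, we show that Littlestone dimension $d$ forces rank at most $2^d-1$ (Theorem~\ref{thm:rank}). This gives the upper bound in \eqref{eq:frontier}, including for infinite families (Theorem~\ref{thm:upper}).
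\item \textbf{A matching lower bound}. In Section~\ref{sec:lower}, we give one class for each $d$ on which the whole curve is unimprovable, even for a randomized Learner who knows the score distribution (Theorem~\ref{thm:lower}).
\item \textbf{Applications}. In Section~\ref{sec:apps}, we state the frontier for conformal prediction and deduce the optimal exponent of online discrepancy. For $d=1,2,3$, this exponent is $1/3$, $7/15$, and $127/255$.
\end{itemize}

\paragraph{Technical overview.}
Our starting point is the equivalence of \citet{lee2026}. They read GEQ as Blackwell approachability of the origin, with the \emph{restorativity} of the gradients supplying Blackwell's halfspace condition. Conversely, they show that constant-step projected OGD chooses valid approach directions for any conic target. A useful consequence is that we may redesign the vector payoff freely: restorativity still provides a halfspace oracle, and regret can be added as further coordinates of the same problem.

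Write $z_t$ for the observed gradient. We assign $x_t$ to a cell $W_t$ with a synthetic membership vector $c_{W_t}$, and split the error of a group $f$ as
\begin{equation}\label{eq:split}
\sum_t f(x_t)z_t=\sum_W c_W(f)\sum_{t:\,W_t=W}z_t\;+\;\sum_t\big(f(x_t)-c_{W_t}(f)\big)z_t .
\end{equation}
We run approachability on the cell sums and the residual sums together. The residuals have small weighted norm, so Blackwell's square-root bound is already good for them. For the cell sums, we use restorativity a second time. Once such a sum is large, it determines the sign of the next gradient in its cell. It therefore stays bounded, as in one-dimensional GEQ, at a level that scales with the radius of the cell.

The cost of the first term is then governed by the \emph{sum of the radii} of the cells. Under rank $s$, this sum can be made small with $s$ levels of cells whose radii are squared from one level to the next. This accounts for one exponential in $\kappa_d$. The bound $s\le 2^d-1$ accounts for the other.

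\subsection{Related work}

\paragraph{Online conformal prediction.}
Group-conditional guarantees at the square-root rate were obtained through calibration by \citet{gupta2022} and \citet{bastani2022}, and through first-order methods by \citet{ramalingam2025} and \citet{angelopoulos2025}. \citet{bharti2026} give a parameter-free method. The conjecture of \citet{ramalingam2025} concerns the iterates of one algorithm on a fixed finite family. We study the best algorithm, with bounds that do not depend on the size of the family. For marginal coverage, \citet{gui2026} study a different cost of enforcing an adversarial guarantee, namely disagreement with an oracle on i.i.d.\ data.

\paragraph{Approachability.}
The framework is due to \citet{blackwell1956}. Its equivalence with regret minimization is due to \citet{abernethy2011}, and its equivalence with GEQ to \citet{lee2026}. \citet{okoroafor2024} combine calibration and regret in one approachability problem. Our halfspace oracle finds a root of a scalar function, as in defensive forecasting \citep{vovk2005}.

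\paragraph{Online discrepancy.}
The closest general result is that of \citet{alon2021}, who show that random coloring has online discrepancy $O(\sqrt{dT})$ on classes of Littlestone dimension $d$. Offline, classes of VC dimension $d\ge2$ have discrepancy $O_d(T^{1/2-1/(2d)})$ \citep{matousek1995}. Against adaptive adversaries, bounds below $\sqrt T$ are known for fixed finite sets of vectors \citep{barany1979,czerwinski2026} and for carpooling, where the rate is $T^{1/3}$ (see \citealp{ajtai1998}, and the account in \citealp{lei2026}). Our lower bound adapts the classical adversary who keeps each new vector orthogonal to the current state \citep{spencer1977}. It also charges the Learner for steering a random walk, an idea used for calibration by \citet{qiao2024}.

\paragraph{Littlestone classes and their duals.}
Our rank is a finite-branching form of the local ranks of \citet{shelah1990}; see \citet{bhaskar2021} for the related notion of thicket density. Its binary version is the dual Littlestone dimension, which \citet{hatami2026} bound by $2^{O(d)}$. That quantity does not give the right exponent here (Remark~\ref{rmk:dual}). We also borrow weight doubling from \citet{chazelle1989}, the online set cover potential from \citet{alon2009}, experts indexed by mistake times from \citet{bendavid2009}, and locally consistent predictors from \citet{chase2020} and \citet{ghazi2021}.

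\section{Models and Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are natural unless a base is shown. The horizon $T\ge2$ is known to the Learner. Subscripts on constants list the parameters on which they depend. Propositions record known tools; those that we need in a specific form are proved in Appendix~\ref{sec:app}.

\subsection{Multigroup Gradient Equilibrium}

Fix a set $\X$ and a nonempty family $\Hc\subseteq\{0,1\}^\X$. In round $t$, Nature reveals a covariate $x_t\in\X$ and a baseline $u_t\in[0,1]$. The Learner chooses $\theta_t\in[0,1]$. Nature then chooses a function $g_t:[0,1]\to[-1,1]$, and the Learner observes only $z_t=g_t(\theta_t)$. Nature may adapt to the past. The baseline can be a constant or the output of any other forecaster.

\begin{assumption}[Restorativity]\label{as:rest}
Every $g_t$ satisfies $g_t(0)\le0\le g_t(1)$.
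\end{assumption}

\begin{definition}[Error and regret]
The multigroup GEQ error and the linearized regret are
\[
\Err_T=\sup_{h\in\Hc}\left|\sum_{t=1}^Th(x_t)z_t\right|,
\qquad
\Lin_T=\sup_{h\in\Hc}\sum_{t=1}^Th(x_t)z_t(\theta_t-u_t).
\]
When $g_t$ is a subgradient of a convex loss $\ell_t:\mathbb R\to\mathbb R$, the regret is
\[
\Reg_T=\sup_{h\in\Hc,\ |c|\le1}\ \sum_{t=1}^Th(x_t)\big(\ell_t(\theta_t)-\ell_t(u_t+c)\big).
\]
\end{definition}

Thus, on each group, the Learner competes with the best shift of the baseline. For a constant baseline, this includes every fixed decision in $[0,1]$. Convexity gives
\begin{equation}\label{eq:reg}
\Reg_T\le\Lin_T+\Err_T .
\end{equation}
Conformal prediction is the case of the pinball loss $\ell_t(\theta)=\max\{(1-q)(\theta-\xi_t),\,q(\xi_t-\theta)\}$, with $g_t(\theta)=\one\{\xi_t\le\theta\}-q$. Assumption~\ref{as:rest} holds because $\xi_t\in(0,1]$. In this case $\Reg_T\le T$ always.

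\subsection{Littlestone Dimension and Rank}

The empty class has Littlestone dimension $-1$, and every nonempty class has dimension at least $0$. A class $\Gc$ has $\Ldim(\Gc)\ge k+1$ if there is a point $x$ for which both $\{h\in\Gc:h(x)=0\}$ and $\{h\in\Gc:h(x)=1\}$ have dimension at least $k$. Unfolding this recursion gives the usual definition by shattered binary trees. The following fact is immediate.

\begin{proposition}[Standard optimal predictor \citep{littlestone1988}]\label{prop:soa}
Every nonempty class $\Gc$ of finite Littlestone dimension has a predictor $\phi_\Gc:\X\to\{0,1\}$ such that, for all $x$, the class $\Gc^x=\{h\in\Gc:h(x)\ne\phi_\Gc(x)\}$ satisfies $\Ldim(\Gc^x)<\Ldim(\Gc)$.
\end{proposition}

Rank exchanges the roles of points and functions, and asks for many branches at each step.

\begin{definition}[Rank]\label{def:rank}
Fix $\Fc\subseteq\{0,1\}^\X$ and an integer $K\ge2$. The empty set has rank $-1$, and every nonempty $U\subseteq\X$ has rank at least $0$. The set $U$ has rank at least $j+1$ if there are $f_1,\dots,f_K\in\Fc$ and bits $b_1,\dots,b_K$ such that each of the sets
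\[
U_i=\{x\in U:\ f_i(x)=b_i\ \text{ and }\ f_l(x)\ne b_l\text{ for all }l<i\},\qquad i\in[K],
\]
has rank at least $j$. We write $\rk_K(U;\Fc)$ for the supremum of the $j$ such that $U$ has rank at least $j$.
\end{definition}

Rank is monotone under inclusion of $U$, by induction on $j$.

\section{Reducing Multigroup GEQ to Blackwell Approachability}\label{sec:alg}

In this section, the groups are replaced by a finite stream of functions, which we call \emph{tests}. Section~\ref{sec:rank} constructs such a stream for any Littlestone class.

\begin{assumption}\label{as:tests}
The Learner knows a class $\Fc$ with $\rk_K(\X;\Fc)\le s$ and an integer $N\ge1$. Between rounds, tests $f_1,f_2,\ldots\in\Fc$ are announced, possibly adaptively, and at most $N$ in total.
\end{assumption}

Sums over $i$ below range over the tests announced so far.

\subsection{Restorativity and the Halfspace Oracle}

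The inner product between our approach direction and our vector payoff will have the form $\varphi(\theta)g_t(\theta)$, where $\varphi(\theta)=p+\beta(\theta-u)$ and $\beta\ge0$. Define $\mathcal O(p,\beta,u)$ to be $0$ if $\varphi(0)\ge0$, to be $1$ if $\varphi(0)<0$ and $\varphi(1)\le0$, and otherwise to be the root of $\varphi$ in $(0,1)$.

\begin{lemma}\label{lem:oracle}
Let $p\in\mathbb R$, $\beta\ge0$, $u\in[0,1]$, and $\theta=\mathcal O(p,\beta,u)$. Every $g$ with $g(0)\le0\le g(1)$ satisfies $\big(p+\beta(\theta-u)\big)g(\theta)\le0$. Moreover, $p>\beta$ implies $g(\theta)\le0$, and $p<-\beta$ implies $g(\theta)\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
In the first case of the definition, $\varphi(0)\ge0\ge g(0)$. In the second, $\varphi(1)\le0\le g(1)$. In the third, $\varphi(\theta)=0$. If $p>\beta$, then $\varphi>0$ on $[0,1]$, so $\theta=0$. If $p<-\beta$, then $\varphi<0$ on $[0,1]$, so $\theta=1$.
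\end{proof}

The first conclusion is Blackwell's condition, obtained from restorativity as in \citet{lee2026}. The second is what will take us below $\sqrt T$.

\subsection{Technical Lemma: Cells with Small Total Radius}

We first show that a set of bounded rank splits into boundedly many pieces that have centers.

\begin{lemma}\label{lem:center}
Let $U\subseteq\X$ be nonempty with $\rk_K(U;\Fc)\le j$. Then $U$ has a partition into at most $2^K$ pieces $W$, each with a center $c_W:\Fc\to\{0,1\}$, such that for all $f\in\Fc$ the set $W^f=\{x\in W:f(x)\ne c_W(f)\}$ has rank at most $j-1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Starting from $U$, split a piece by the value of some $f\in\Fc$ whenever both parts have rank at least $j$. If a branch of this process contained $K$ splits, the $K$ parts that leave the branch would witness that $U$ has rank at least $j+1$. So the process ends with at most $2^K$ pieces. For a final piece $W$ and any $f$, some value of $f$ cuts out a part of rank at most $j-1$. Let $c_W(f)$ be the other value.
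\end{proof}

Each test $f_i$ will carry a weight $\nu_i$ that only increases. To follow these weights, we use a standard online hitting set rule.

\begin{proposition}[After \citealp{alon2009}]\label{prop:hit}
Let $P$ be a finite nonempty set, let $k\ge1$ be real, and let $L\ge6+3\log(k|P|)$. Subsets of $P$ with positive masses arrive one at a time. There is a deterministic rule that accepts or rejects each subset on arrival, with the following guarantee as long as the total mass is at most $2$. At most $k$ subsets are accepted, and for each $\pi\in P$ that lies in no accepted subset, the subsets containing $\pi$ have total mass at most $L/k$.
\end{proposition}

\begin{lemma}\label{lem:cells}
Suppose Assumption~\ref{as:tests} holds and let $M\ge1$. Set $B=2^K$, $C_0=(s+1)B^{s+1}$, and
\[
L=6+3\log\big(B(NB+1)^sM^{2^s}\big),\qquad w=L/M .
\]
Suppose that each weight $\nu_i$ starts at $0$ and receives positive increments online. A deterministic procedure maintains a growing collection of open cells $W$, each with a fixed center $c_W:\Fc\to\{0,1\}$ and a fixed radius $\rho_W\in[0,w]$. As long as $\sum_i\nu_i\le2$, it guarantees the following.
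\begin{enumerate}
\item[(i)] Every $x\in\X$ is assigned an open cell $W$ with $\sum_i\nu_i\big(f_i(x)-c_W(f_i)\big)^2\le\rho_W$.
\item[(ii)] At most $C_0M^{2^s-1}$ cells are open, and their radii sum to at most $C_0w$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
\emph{The forest of cells.} The cells of level $s$ are the pieces of $\X$ given by Lemma~\ref{lem:center} with $j=s$. For a cell $W$ of level $j\ge1$ and $f\in\Fc$, the \emph{$f$-children} of $W$ are the pieces of $W^f$ given by the lemma with $j-1$ in place of $j$. They have level $j-1$, and there are none if $W^f$ is empty. Different nodes of this forest count as different cells. In a cell of level $0$, every $W^f$ is empty, so each point agrees with the center on all of $\Fc$.

\emph{Patterns.} A pattern $\pi$ consists of a number in $[B]$ and a list of at most $s$ pairs from $[N]\times[B]$. The set $P$ of patterns has size at most $B(NB+1)^s$. A pattern outputs a bit $\pi(i)$ when $f_i$ is announced, as follows. It holds a current cell $W$, initially the level-$s$ cell with the given number. If its next unused pair is $(i,b)$, it outputs $1-c_W(f_i)$ and moves to the $b$th $f_i$-child of $W$. Otherwise it outputs $c_W(f_i)$. A pattern that names a nonexistent cell outputs $0$ from then on.

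At any time and for any $x$, some pattern $\pi_x$ has $\pi_x(i)=f_i(x)$ for all announced tests. Indeed, start in the level-$s$ cell containing $x$, and at each disagreement with the center move to the child containing $x$. There are at most $s$ moves.

\emph{Opening cells.} Let $k_j=M^{2^{s-j}}$. Give radius $L/k_j\le w$ to the cells of level $j\ge1$, and radius $0$ to the cells of level $0$. Initially the level-$s$ cells are open. Each open cell $W$ of level $j\ge1$ runs the rule of Proposition~\ref{prop:hit} with $k=k_j$. An increment $\delta$ of $\nu_i$ is presented to it as the subset $\{\pi:\pi(i)\ne c_W(f_i)\}$ with mass $\delta$. If this subset is accepted, we say that $W$ accepts $i$, and we open the $f_i$-children of $W$. A newly opened cell first processes all earlier increments.

\emph{Proof of (i).} Start at the level-$s$ cell containing $x$. While the current cell $W$ has accepted some $i$ with $f_i(x)\ne c_W(f_i)$, move to the $f_i$-child containing $x$. Assign to $x$ the cell $W$ where this stops. If $W$ has level $0$, the sum in (i) is zero. Otherwise, $\pi_x$ lies in no subset accepted by $W$. The sum in (i) is the total mass of the subsets containing $\pi_x$, so it is at most $\rho_W$.

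\emph{Proof of (ii).} Let $n_j$ be the number of open cells of level $j$. Then $n_s\le B$ and $n_{j-1}\le Bk_jn_j$, so
\[
n_j\le B^{s-j+1}M^{2^{s-j}-1}\le B^{s+1}k_j/M .
\]
Hence each level has at most $B^{s+1}M^{2^s-1}$ open cells, with total radius at most $B^{s+1}L/M$. Summing over the $s+1$ levels completes the proof.
\end{proof}

\subsection{Main Result: Tests of Bounded Rank}

Fix $R\in[\sqrt T,T]$ and set
\begin{equation}\label{eq:params}
\kappa=2^{s+1}-1,\qquad M=\left(\frac{R^2}{T}\right)^{1/\kappa},\qquad
D=\sqrt{\frac TM}=\sqrt T\left(\frac{\sqrt T}{R}\right)^{1/\kappa}.
\end{equation}
Note that $1\le M^{2^s}\le M^\kappa\le T$, so $D\ge1$. Take $L$ and $w$ from Lemma~\ref{lem:cells}, and let $\Delta=2\sqrt{wT}=2\sqrt L\,D$.

Algorithm~\ref{alg:main} keeps a sum $a_W$ for each cell, and a residual sum $r_i$ and a regret sum $y_i$ for each test. The target cone asks that the first two kinds of sums vanish and that the third be nonpositive. Line 7 is unit-step OGD projected onto the polar of this cone, as in the reduction from approachability to GEQ of \citet{lee2026}. Lines 8 and 9 turn the resulting bound in a weighted Euclidean norm into a bound on each test.

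\begin{algorithm}[t]
\caption{Multigroup GEQ with a regret budget}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Budget $R$ and the procedure of Lemma~\ref{lem:cells}, which receives every increment of the $\nu_i$; each $a_W$ starts at $0$
\FOR{$t=1,\dots,T$}
\STATE For each newly announced test $f_i$, set $r_i=y_i=0$ and $\nu_i=\mu_i=1/N$
\STATE Receive $(x_t,u_t)$ and let $W_t$ be the cell assigned to $x_t$
\STATE Set $e_{t,i}=f_i(x_t)-c_{W_t}(f_i)$ for all $i$
\STATE Set $p_t=a_{W_t}+\frac1w\sum_i\nu_ir_ie_{t,i}$ and $\beta_t=\frac{T}{R^2}\sum_i\mu_iy_if_i(x_t)$
\STATE Play $\theta_t=\mathcal O(p_t,\beta_t,u_t)$ and observe $z_t$
\STATE Update $a_{W_t}\leftarrow a_{W_t}+z_t$, \ $r_i\leftarrow r_i+e_{t,i}z_t$, \ $y_i\leftarrow\big(y_i+f_i(x_t)z_t(\theta_t-u_t)\big)_+$
\STATE For each $i$ with $|r_i|\ge\Delta$, set $r_i\leftarrow0$ and $\nu_i\leftarrow2\nu_i$
\STATE For each $i$ with $y_i\ge2R$, set $y_i\leftarrow0$ and $\mu_i\leftarrow2\mu_i$
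\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Suppose Assumptions~\ref{as:rest} and~\ref{as:tests} hold. For every test $f_i$ and every interval $I\subseteq[T]$ of rounds after its announcement, Algorithm~\ref{alg:main} guarantees
\[
\left|\sum_{t\in I}f_i(x_t)z_t\right|\le C_{s,K}\,D\log^{3/2}(2NT),
\qquad
\sum_{t\in I}f_i(x_t)z_t(\theta_t-u_t)\le3R\log_2(4N).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\emph{Step 1: Blackwell's potential.} Define
\[
\Phi=\sum_Wa_W^2+\frac1w\sum_i\nu_ir_i^2+\frac{T}{R^2}\sum_i\mu_iy_i^2+4T\sum_i\left(\nu_i+\mu_i-\frac2N\right).
\]
All weights are at least $1/N$, so every term is nonnegative. Hence $\Phi\le4T$ implies $\sum_i\nu_i\le2$ and $\sum_i\mu_i\le2$. We show by induction that $\Phi\le4t$ after round $t$.

Line 2 leaves $\Phi$ unchanged. By the inductive hypothesis, both total weights are then at most $2$, and Lemma~\ref{lem:cells} applies. Expanding squares and using $(y+v)_+^2\le(y+v)^2$, we see that Line 7 increases $\Phi$ by at most
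\[
2z_t\big(p_t+\beta_t(\theta_t-u_t)\big)+1+\frac1w\sum_i\nu_ie_{t,i}^2+\frac{T}{R^2}\sum_i\mu_i\le0+1+1+2 .
\]
The first term is bounded by Lemma~\ref{lem:oracle}, the third by Lemma~\ref{lem:cells}(i), and the fourth by $R^2\ge T$. A reset in Line 8 removes at least $\nu_i\Delta^2/w=4T\nu_i$ from the second term of $\Phi$ and adds $4T\nu_i$ to the last. Likewise, a reset in Line 9 removes at least $4T\mu_i$ and adds $4T\mu_i$. This completes the induction.

\emph{Step 2: residuals and regret.} No weight exceeds $2$, so each $r_i$ and each $y_i$ is reset at most $\log_2(2N)$ times. At all times $|r_i|\le\Delta+1$. Adding the amounts removed by resets to the values at the two ends of $I$ gives
\begin{equation}\label{eq:resid}
\left|\sum_{t\in I}e_{t,i}z_t\right|\le(\Delta+1)\log_2(8N).
\end{equation}
Similarly, $0\le y_i\le2R+1$, and taking the positive part can only raise $y_i$. So the regret sum over $I$ is at most the final value of $y_i$ plus the amounts removed by resets. This is at most $(2R+1)\log_2(4N)$, which proves the second claim.

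\emph{Step 3: cell sums.} Let $W=W_t$. In Line 5 we have $|r_i|<\Delta$, $y_i<2R$, and $|e_{t,i}|=e_{t,i}^2$. Therefore
\[
|p_t-a_W|\le\Delta\rho_W/w,\qquad 0\le\beta_t\le4T/R .
\]
If $a_W>\Delta\rho_W/w+4T/R$, then $p_t>\beta_t$, and Lemma~\ref{lem:oracle} gives $z_t\le0$. The symmetric statement holds for negative $a_W$. Since $|z_t|\le1\le T/R$, induction over rounds shows that $|a_W|\le\Delta\rho_W/w+5T/R$ at all times. By Lemma~\ref{lem:cells}(ii),
\begin{equation}\label{eq:cellsum}
\sum_W\left|\sum_{t\in I:\,W_t=W}z_t\right|\le2C_0\left(\Delta+\frac{5T}{R}M^{2^s-1}\right)=2C_0(\Delta+5D).
\end{equation}
The equality uses $T/R=\sqrt T\,M^{-\kappa/2}$ and $\kappa/2=2^s-1/2$.

Finally, insert \eqref{eq:resid} and \eqref{eq:cellsum} into the decomposition \eqref{eq:split}, restricted to $I$. The first claim follows because $\Delta=2\sqrt L\,D$, $D\ge1$, and $L=O_{s,K}(\log(2NT))$.
\end{proof}

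\begin{remark}
The potential alone gives only $|a_W|\le2\sqrt T$. The gain comes from Step 3, where each cell behaves like a scalar GEQ problem whose restorativity threshold is proportional to its radius, plus a term $T/R$ that pays for regret.
\end{remark}

\section{Reducing Littlestone Classes to Tests of Bounded Rank}\label{sec:rank}

Each additional unit of rank roughly halves the gain over $\sqrt T$ in Theorem~\ref{thm:core}. To obtain the right exponent, we therefore need the exact maximum of the rank over classes of Littlestone dimension $d$.

\subsection{A Sharp Bound on the Rank}

\begin{theorem}\label{thm:rank}
For every $d\ge0$ there is an integer $K=K(d)$ such that every class $\Fc\subseteq\{0,1\}^\X$ with $\Ldim(\Fc)\le d$ satisfies $\rk_K(\X;\Fc)\le2^d-1$.
\end{theorem}

The proof first makes a witness of large rank homogeneous. We identify the leaves of the complete $K$-ary tree of depth $n$ with strings, ordered lexicographically, and write $|\sigma\wedge\sigma'|$ for the length of the longest common prefix of two leaves. An \emph{$m$-ary subtree} keeps the root and exactly $m$ children of each internal node that it keeps. We need the following form of tree indiscernibility.

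\begin{proposition}[Ramsey theorem for trees; cf.\ \citealp{shelah1990,kim2014}]\label{prop:ramsey}
For all $n,m,c$ there is a $K$ with the following property. For every $c$-coloring of the ordered pairs of leaves of the $K$-ary tree of depth $n$, there is an $m$-ary subtree on which the color of $(\sigma,\sigma')$ depends only on $|\sigma\wedge\sigma'|$ and on whether $\sigma<\sigma'$, $\sigma=\sigma'$, or $\sigma>\sigma'$.
\end{proposition}

Call a list of functions $h_1,\dots,h_n$ a \emph{chain} if, for each $l<n$, there is a point at which $h_1,\dots,h_l$ all take one value and $h_{l+1},\dots,h_n$ all take the other. A chain of length $2^k$ has Littlestone dimension at least $k$, since it can be split in the middle into two chains.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $n=2^d$ and $m=2^{d+2}$. Take $K$ from Proposition~\ref{prop:ramsey} with $c=2^n$, and suppose that $\rk_K(\X;\Fc)\ge n$. Unfolding Definition~\ref{def:rank} gives a point $x_\sigma$ for each leaf $\sigma$ of the $K$-ary tree of depth $n$, and a function $f_\tau\in\Fc$ and a bit $b_\tau$ for each non-root node $\tau$, such that
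\begin{equation}\label{eq:witness}
f_\tau(x_\sigma)=
\begin{cases}
b_\tau&\text{if $\sigma$ extends $\tau$},\\
1-b_\tau&\text{if $\sigma$ extends a later sibling of $\tau$}.
\end{cases}
\end{equation}
Write $\sigma|j$ for the prefix of $\sigma$ of length $j$. Color $(\sigma,\sigma')$ by the vector $\big(f_{\sigma|j}(x_{\sigma'})\big)_{j\in[n]}$, and pass to the $m$-ary subtree given by Proposition~\ref{prop:ramsey}. Relabel its leaves, preserving order, as strings $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in\{0,\dots,m-1\}^n$. Property \eqref{eq:witness} still holds.

\emph{Step 1: the order of the leaves is irrelevant.} Suppose that for some $j$ and some prefix length $k<n$, the value $f_{\sigma|j}(x_{\sigma'})$ differs between the cases $\sigma<\sigma'$ and $\sigma>\sigma'$. Choose leaves $\sigma^{(0)}<\dots<\sigma^{(m-1)}$ whose pairwise common prefixes have length exactly $k$. The functions $f_{\sigma^{(a)}|j}$ with $a$ even form a chain of length $2^{d+1}$, separated by the points $x_{\sigma^{(a)}}$ with $a$ odd. This contradicts $\Ldim(\Fc)\le d$. Hence there are \emph{profiles} $A_j:\{0,\dots,n\}\to\{0,1\}$, for $j\in[n]$, such that
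\begin{equation}\label{eq:profile}
f_{\sigma|j}(x_{\sigma'})=A_j(|\sigma\wedge\sigma'|)\qquad\text{for all leaves }\sigma,\sigma'.
\end{equation}
Applying \eqref{eq:witness} to $\tau=0^j$ gives $A_j(j-1)\ne A_j(j)=\dots=A_j(n)$. So the $n$ profiles are nonconstant and pairwise distinct.

\emph{Step 2: each profile selects a leaf.} Define
\[
\alpha_j=(A_j(0),\dots,A_j(n-1))\in\{0,1\}^n,\qquad h_j=f_{\alpha_j|j}.
\]
By \eqref{eq:profile}, for every leaf $\sigma$,
\begin{equation}\label{eq:first}
h_j(x_\sigma)=A_j(k),\quad\text{where $k$ is the first index with $\sigma_k\ne A_j(k)$, or $k=n$ if there is none.}
\end{equation}
Since $A_j$ takes both values, \eqref{eq:first} gives $h_j(x_{0^n})=1$ and $h_j(x_{1^n})=0$.

\emph{Step 3: the functions $h_j$ form a chain.} Order them by the lexicographic order of their profiles. Let $A<A'$ be consecutive profiles, first differing at index $k\le n$, so that $A(k)=0$ and $A'(k)=1$. Consider the leaf
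\[
\sigma=(A(0),\dots,A(k-1),2,\dots,2).
\]
We claim that $h_j(x_\sigma)=1$ exactly when $A_j>A$. There are two cases. If $A_j$ first differs from $A$ at an index $k'<k$, then $h_j(x_\sigma)=A_j(k')$, which is $1$ exactly when $A_j>A$. Otherwise $h_j(x_\sigma)=A_j(k)$. If this value is $1$, then $A_j>A$. If it is $0$, then $A_j<A'$, and so $A_j\le A$ because $A$ and $A'$ are consecutive. This proves the claim.

\emph{Step 4: a second chain.} Let $\bar\sigma$ be obtained from $\sigma$ by exchanging the digits $0$ and $1$, and put $h_j'=f_{\bar\alpha_j|j}$. The exchange preserves the lengths of common prefixes, so \eqref{eq:profile} gives $h_j'(x_{\bar\sigma})=h_j(x_\sigma)$. Thus the $h_j'$ also form a chain, and $h_j'(x_{0^n})=h_j(x_{1^n})=0$.

The point $x_{0^n}$ therefore splits $\Fc$ into two parts that each contain a chain of length $2^d$. Hence $\Ldim(\Fc)\ge d+1$, a contradiction.
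\end{proof}

\begin{remark}\label{rmk:dual}
The bound is attained, for every $K$, by the class $\Hc_d$ of Section~\ref{sec:lower}: one branches on each of its $2^d-1$ coordinates in turn. Large branching is essential. For $K=2$, the rank is the dual Littlestone dimension. The coordinate functions on $\{0,1\}^k$ with $k=2^{d+1}-1$ have Littlestone dimension at most $d$ and dual Littlestone dimension $k$. So no bound on the dual Littlestone dimension, however sharp, would give $\kappa_d$ through Theorem~\ref{thm:core}.
\end{remark}

\subsection{Main Result: The Upper Bound}

It remains to represent a possibly infinite family by polynomially many tests. The predictors of Proposition~\ref{prop:soa} are natural candidates, but they need not lie in $\Hc$, and we cannot afford any increase in dimension. We keep only those that are locally consistent with $\Hc$.

\begin{theorem}\label{thm:upper}
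Suppose $\Ldim(\Hc)\le d$ and Assumption~\ref{as:rest} holds. For every $R\in[\sqrt T,T]$, there is a deterministic Learner that guarantees, against every Nature,
\[
\Err_T\le C_d\sqrt T\left(\frac{\sqrt T}{R}\right)^{1/\kappa_d}\log^{3/2}T,
\qquad
\Lin_T\le C_d\,R\log T .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Fc$ consist of all $f:\X\to\{0,1\}$ such that, on every set of at most $d+1$ points, $f$ agrees with some member of $\Hc$. Each branch of a tree of depth $d+1$ involves at most $d+1$ points. So any such tree shattered by $\Fc$ is shattered by $\Hc$, and hence $\Ldim(\Fc)\le d$. By Theorem~\ref{thm:rank}, $\rk_K(\X;\Fc)\le s$ for $K=K(d)$ and $s=2^d-1$. For this $s$, the exponent $\kappa$ in \eqref{eq:params} equals $\kappa_d$.

We generate tests by \emph{activating} subclasses $\Gc\subseteq\Hc$. Activating the empty class does nothing. If $\phi_\Gc\in\Fc$, then activating $\Gc$ announces the test $\phi_\Gc$ and makes $\Gc$ \emph{live} from then on. Otherwise, there are at most $d+1$ points on which no member of $\Hc$ agrees entirely with $\phi_\Gc$. The classes $\Gc^x$ for these points $x$ cover $\Gc$, and we activate each of them. The dimension drops at each recursive call. So the recursion ends, and every member of $\Gc$ lies in a live subclass of $\Gc$.

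Before round $1$, activate $\Hc$. After round $t$, activate $\Gc^{x_t}$ for each class $\Gc$ that was live in round $t$. The activations of nonempty classes form a tree of depth at most $d$ in which each node has at most $T+d+1$ children. Hence at most $N=(T+d+2)^d$ tests are announced, and we run Algorithm~\ref{alg:main} on them.

Fix $h\in\Hc$. Initially $h$ lies in a live class $\Gc$. It agrees with $\phi_\Gc$ until the first round $t$ with $h(x_t)\ne\phi_\Gc(x_t)$. After that round, $h$ lies in a live subclass of $\Gc^{x_t}$, which has smaller dimension, and we repeat the argument. Thus $[T]$ splits into at most $d$ exceptional rounds and at most $d+1$ intervals, on each of which $h$ agrees with one previously announced test. Each exceptional round contributes at most $1$ to either sum. Applying Theorem~\ref{thm:core} on each interval completes the proof.
\end{proof}

\begin{remark}
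Marginal coverage and marginal regret come at no extra cost, because the constant function $1$ can be announced as one more test. In Definition~\ref{def:rank}, a constant can appear only as $f_K$, and there it can be replaced by $f_{K-1}$ with the opposite bit. So adding it to $\Fc$ does not change the rank.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

Let $s=2^d-1$ and $\X=\{0,1,2,\dots\}^s\cup\{\bot\}$. The class $\Hc_d$ consists of the functions
\[
h_\circ(x)=\one\{x\ne\bot\},\qquad h_{j,a}(x)=\one\{x\ne\bot\text{ and }x_j\ne a\},\qquad j\in[s],\ a\in\{0,1,2,\dots\}.
\]
At a point $x\ne\bot$, exactly $s<2^d$ of these functions vanish. At $\bot$, none equals $1$. A class of dimension at least $d$ has at least $2^d$ members, so $\Ldim(\Hc_d)\le d$.

The argument has two parts. Small error on $\Hc_d$ requires the Learner to give the feedback a large total drift. For a suitable score distribution, every unit of drift costs regret.

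\subsection{Technical Lemma: Small Error Requires Drift}

\begin{lemma}\label{lem:drift}
Let $\gamma\in(0,1]$ and $\Gamma\ge\sqrt T$. There is a deterministic rule for choosing $x_t$ from $z_1,\dots,z_{t-1}$ with the following property. Suppose that $(z_t)$ is adapted to a filtration $(\Ic_t)$, that $\gamma\le|z_t|\le1$, and that
\[
\E\sum_{t=1}^Th_\circ(x_t)\,\big|\E[z_t\mid\Ic_{t-1}]\big|\le\Gamma .
\]
Then the error on $\Hc_d$ satisfies
\[
\E\,\Err_T\ge\frac{\gamma^2}{48\cdot2^d}\,\sqrt T\left(\frac{\sqrt T}{\Gamma}\right)^{1/\kappa_d}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Set
\[
m=\left\lceil(\Gamma^2/T)^{1/\kappa_d}\right\rceil,\qquad n=m^{2^s-1},\qquad c=\frac{\gamma^2}{16(s+1)},\qquad D=c\sqrt{T/m}.
\]
Since $m\le2(\Gamma^2/T)^{1/\kappa_d}$, it suffices to prove $\E\,\Err_T\ge D/2$. Note also that $\Gamma\le\sqrt T\,m^{\kappa_d/2}=n\sqrt{Tm}$.

\emph{Encoding.} Let $k_j=m^{2^{j-1}}$ for $j\in[s]$, so that $k_1\cdots k_j=k_j^2/m$ and $k_1\cdots k_s=n$. Each $l\in\{0,\dots,n-1\}$ has a mixed-radix digit string $x(l)$, with $0\le x(l)_j<k_j$, for which
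\begin{equation}\label{eq:digits}
\frac ln=\sum_{j=1}^s\frac{x(l)_j}{k_1\cdots k_j}
=\sum_{j=1}^s\sum_{a=0}^{k_j-1}\frac{am}{k_j^2}\,(h_\circ-h_{j,a})(x(l)).
\end{equation}
For each $j$, the coefficients $am/k_j^2$ sum to at most $m/2$.

\emph{The rule.} Let $S_t=z_1+\dots+z_t$. Let $\tau$ be the first round with $|S_\tau|\ge D$, or $T$ if there is none. For $t\le\tau$ we have $|S_{t-1}|<D$, so we can write
\[
S_{t-1}=-D+2D\,\frac{l_t}{n}+\eta_t,\qquad l_t\in\{0,\dots,n-1\},\quad0\le\eta_t<\frac{2D}{n}.
\]
Nature plays $x_t=x(l_t)$ for $t\le\tau$, and $x_t=\bot$ afterwards. The group $h_\circ$ and the identity \eqref{eq:digits} give
\begin{equation}\label{eq:two}
|S_\tau|\le\Err_T,\qquad\left|\sum_{t\le\tau}z_t\frac{l_t}{n}\right|\le sm\,\Err_T .
\end{equation}

\emph{Analysis.} If $D\le\gamma$, then $\tau=1$ and $\Err_T\ge D$, so we are done. Otherwise $|S_\tau|\le D+1\le2D/\gamma$. Expanding $S_\tau^2$ and using \eqref{eq:two},
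\begin{align*}
\gamma^2\tau\le\sum_{t\le\tau}z_t^2
&=S_\tau^2-2\sum_{t\le\tau}z_tS_{t-1}\\
&=S_\tau^2+2DS_\tau-4D\sum_{t\le\tau}z_t\frac{l_t}{n}-2\sum_{t\le\tau}z_t\eta_t\\
&\le\frac{4(s+1)mD}{\gamma}\,\Err_T-2\sum_{t\le\tau}z_t\eta_t .
\end{align*}
The variable $\eta_t\one\{t\le\tau\}$ is $\Ic_{t-1}$-measurable, and $\one\{t\le\tau\}=h_\circ(x_t)$. So the last term has expectation at most $4D\Gamma/n\le4cT$.

Now suppose $\E\,\Err_T<D/2$. Since $\tau<T$ implies $\Err_T\ge D$, Markov's inequality gives $\E\,\tau\ge T/2$. Taking expectations above and using $mD^2=c^2T$ yields
\[
\frac{\gamma^2}{2}\le\frac{2(s+1)c^2}{\gamma}+4c\le\frac{\gamma^2}{128}+\frac{\gamma^2}{4},
\]
which is a contradiction.
\end{proof}

\subsection{Main Result: Drift Costs Regret}

\begin{theorem}\label{thm:lower}
Consider online conformal prediction at level $q$ with groups $\Hc_d$ and baseline $u_t=1/2$. For every $T\ge2$ there is a continuous score distribution such that the following hold when the scores are i.i.d.\ from it, even if the Learner is randomized and knows the distribution.
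\begin{enumerate}
\item[(i)] For every $R\in[\sqrt T,T]$, there is an adaptive rule for the covariates under which
\[
\E\,\Reg_T\le R\quad\implies\quad\E\,\Err_T\ge c_{d,q}\sqrt T\left(\frac{\sqrt T}{R\log T}\right)^{1/\kappa_d}.
\]
\item[(ii)] There is an adaptive rule for the covariates under which $\E\,\Err_T\ge c_{d,q}\,T^{1/2-1/(2\kappa_d)}$, whatever the regret.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=2\log(T+1)$ and $\psi(v)=(e^{\lambda v}-1)/T$, so that $\psi(0)=0$ and $\psi(1/2)=1$. Define a distribution function $F$ on $[0,1]$ by
\[
F(\tfrac12+v)=q+(1-q)\psi(v),\qquad F(\tfrac12-v)=q-q\psi(v),\qquad v\in[0,\tfrac12].
\]
Let $\Ic_t$ be generated by $\xi_1,\dots,\xi_t$ and the Learner's random seed. Then $x_t$ and $\theta_t$ are $\Ic_{t-1}$-measurable, $\E[z_t\mid\Ic_{t-1}]=F(\theta_t)-q$, and $|z_t|\ge\gamma=\min\{q,1-q\}$. Part (ii) is Lemma~\ref{lem:drift} with $\Gamma=T$.

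For part (i), let $Q(\theta)=\E[\ell_t(\theta)-\ell_t(\tfrac12)]=\int_{1/2}^\theta(F(v)-q)\,dv$. Since $\int_0^v\psi=\psi(v)/\lambda-v/T$, we have
\[
|F(\theta)-q|\le\lambda\big(Q(\theta)+1/T\big)\qquad\text{for all }\theta\in[0,1].
\]
Use the rule of Lemma~\ref{lem:drift} with $\Gamma=\lambda(R+1)$. Taking the group $h_\circ$ and the shift $0$ in the definition of regret gives $\E\sum_th_\circ(x_t)Q(\theta_t)\le\E\,\Reg_T\le R$. Hence
\[
\E\sum_{t=1}^Th_\circ(x_t)\,|F(\theta_t)-q|\le\lambda(R+1)=\Gamma,
\]
and the lemma gives the claim.
\end{proof}

\begin{remark}\label{rmk:infinite}
If $\Ldim(\Hc)=\infty$, then coverage error is linear in $T$. By a theorem of Shelah \citep[see][Theorem 3]{alon2019}, there are points $v_1,\dots,v_n$ and groups $h_1,\dots,h_n\in\Hc$ with $h_i(v_j)=\one\{j\le i\}$, for $n=2^T$. By binary search among these points, Nature can arrange that some $h_i$ satisfies $h_i(x_t)=\one\{z_t>0\}$ for all $t$. The group $h_n$ contains every $x_t$. Thus $\min\{q,1-q\}\,T\le\sum_t|z_t|=2\sum_t(z_t)_+-\sum_tz_t\le3\,\Err_T$.
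\end{remark}

\section{Applications}\label{sec:apps}

\subsection{The Coverage--Regret Frontier}

Fix $q\in(0,1)$. For a family $\Hc$, consider all conformal Learners, possibly randomized, that guarantee $\E\,\Reg_T\le R$ against every Nature. Let $\mathcal E(\Hc,T,R)$ be the infimum of their worst-case values of $\E\,\Err_T$. Let $\mathcal E_d(T,R)$ be the supremum of $\mathcal E(\Hc,T,R)$ over all families with $\Ldim(\Hc)\le d$. The next result is the precise form of \eqref{eq:frontier}.

\begin{corollary}\label{cor:frontier}
For every $d\ge0$ there are constants $C_d,c_{d,q}>0$ such that, whenever $C_d\sqrt T\log^{3/2}T\le R\le T$,
\[
\frac{c_{d,q}}{\log T}\ \le\ \frac{\mathcal E_d(T,R)}{\sqrt T\,(\sqrt T/R)^{1/\kappa_d}}\ \le\ C_d^2\log^3T .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, run the Learner of Theorem~\ref{thm:upper} with a budget $R'\in[\sqrt T,T]$. By \eqref{eq:reg}, its regret is at most $C_dR'\log^{3/2}T$, after enlarging $C_d$. Now take $R'=R/(C_d\log^{3/2}T)$ and use $\kappa_d\ge1$.
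\end{proof}

For example, every family of Littlestone dimension one, such as a partition into any number of groups, admits coverage error $\widetilde O(T^{2/3}R^{-1/3})$ with regret $R$. At the other end of the curve, regret $\widetilde O(\sqrt T)$ forces coverage error $\widetilde\Omega(\sqrt T)$ already for the single group in $\Hc_0$.

\begin{remark}
Theorem~\ref{thm:upper} is not specific to quantiles. With $\ell_t(\theta)=(\theta-\xi_t)^2/2$ and $\xi_t\in[0,1]$, it corrects any mean forecaster $u_t$ so that the cumulative bias on every group is $\widetilde O(\sqrt T(\sqrt T/R)^{1/\kappa_d})$, while the squared loss on every group grows by $\widetilde O(R)$. We do not claim that this tradeoff is optimal for the squared loss.
\end{remark}

\subsection{Online Discrepancy}

In the online discrepancy game of \citet{alon2021}, an adaptive adversary presents points $x_t$, and a painter immediately colors each with a sign $z_t\in\{-1,1\}$. The discrepancy is $\sup_{h\in\Hc}|\sum_th(x_t)z_t|$. The endpoint $R=T$ of our results gives an online counterpart of the bound of \citet{matousek1995}, with Littlestone dimension in place of VC dimension.

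\begin{corollary}\label{cor:disc}
Let $\alpha_d=\frac12-\frac{1}{2^{2^d+1}-2}$. For every class of Littlestone dimension at most $d$, a deterministic painter achieves discrepancy at most $C_dT^{\alpha_d}\log^{3/2}T$. On $\Hc_d$, an adaptive adversary forces expected discrepancy at least $T^{\alpha_d}/(48\cdot2^d)$ against every randomized painter.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
For the upper bound, simulate the Learner of Theorem~\ref{thm:upper} with $R=T$, $u_t=0$, and $g_t(\theta)=2\cdot\one\{\theta\ge1/2\}-1$, and use $z_t$ as the color. For the lower bound, apply Lemma~\ref{lem:drift} with $\gamma=1$ and $\Gamma=T$.
\end{proof}

Thus random coloring is polynomially suboptimal in the worst case for every fixed $d$, as it is offline. The gain in the exponent, however, is doubly exponentially small in $d$, compared with $1/(2d)$ offline.

\section{Discussion}\label{sec:disc}

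We determined, up to logarithmic factors, how group-conditional coverage trades off against regret for each Littlestone dimension. The approachability view of GEQ allowed us to place both objectives in one vector payoff and to choose coordinates in which restorativity acts on each cell separately.

Our results identify exponents, and they have several limitations. The constant $C_d$ inherits the size of the Ramsey number in Proposition~\ref{prop:ramsey}, and we make no claim of computational efficiency. The bounds scale with $T$ and not with the number of rounds in each group. The lower bound is a worst case over classes of a given dimension, and it chooses covariates adaptively. It would be interesting to find the frontier when the covariates are fixed in advance and only the scores adapt to the Learner.

\appendix

\section{Additional Material from Sections~\ref{sec:alg} and~\ref{sec:rank}}\label{sec:app}

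\subsection{Online Hitting Sets}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
If $k<3$, reject every subset; the guarantee holds because $2\le L/k$. Otherwise let $\lambda=k/3\ge1$. Call $\pi$ uncovered if it lies in no accepted subset, and let $m(\pi)$ be the total mass of the subsets so far that contain $\pi$. Define
\[
\Psi=\frac1{|P|}\sum_{\pi\text{ uncovered}}e^{\lambda m(\pi)}+(\text{number of accepted subsets})-\lambda\cdot(\text{total mass}).
\]
Initially $\Psi=1$. Suppose that an arriving subset of mass $\delta$ were accepted with probability $1-e^{-\lambda\delta}$. The first term of $\Psi$ would keep its value in expectation. The second would grow in expectation by at most $\lambda\delta$, which the third cancels. So one of the two choices does not increase $\Psi$, and the rule takes that choice.

Hence $\Psi\le1$ at all times. While the total mass is at most $2$, the first two terms of $\Psi$ sum to at most $1+2\lambda\le k$. So at most $k$ subsets are accepted, and every uncovered $\pi$ satisfies $m(\pi)\le\log(k|P|)/\lambda\le L/k$.
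\end{proof}

\subsection{Ramsey Theorem for Trees}

\begin{proof}[Proof of Proposition~\ref{prop:ramsey}]
We begin with two observations.

First, if the leaves of a $cm$-ary tree are colored with $c$ colors, then some $m$-ary subtree has all its leaves of one color. This follows by induction on the depth: each of the $cm$ children of the root has such a subtree, and $m$ of these share a color.

Second, take two trees of a given depth, and $c$-color the pairs that consist of one leaf from each. If both arities are large enough in terms of $m$, $c$, and the depth, then there are $m$-ary subtrees on which the color is constant. To see this, trim the second tree to arity $cm$. Label each leaf of the first tree by its vector of colors against the leaves of the trimmed tree, and apply the first observation to these labels. The color of a pair now depends only on its second leaf, so one more application finishes the argument.

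We prove the proposition by induction on $n$; the case $n=0$ is trivial. Let $\chi$ be the coloring. Keep $k$ children of the root, where $k$ is chosen below in terms of $n,m,c$. For each of the $\binom k2$ pairs of these children in turn, apply the second observation to the trees below them, with the coloring $(\chi(\sigma,\sigma'),\chi(\sigma',\sigma))$ for $\sigma<\sigma'$. Constancy is preserved by later trimming. If $K$ is large enough, the remaining arity is still large enough to apply the inductive hypothesis below each child, which leaves $k$ trees of arity $m$.

Each child now has a table that gives the color of a pair of leaves below it as a function of their common prefix length and order. There are at most $c^{2n}$ such tables. Each pair of children has one of $c^2$ colors. For large enough $k$, the pigeonhole principle and Ramsey's theorem for graphs give $m$ children with the same table and with the same color on all their pairs. Keeping these children gives the required subtree.
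\end{proof}

\end{document}
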